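\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ck}{C_{\mathrm{kn}}}
\begin{document}

\title{Secure Network Coding with Nonuniform Wiretap Sets: Which Topologies Achieve the Cut-Set Bound?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cut-set bound of a wiretap network is the smallest max-flow left after deleting a permissible wiretap set. Cui, Ho and Kliewer showed by example that it need not be achievable when the wiretap set is unknown. This paper determines the topologies on which this can happen, for acyclic single-source single-sink networks in which every node may generate random keys. Suppose that any $k\ge2$ links can be wiretapped, and that each edge of a topology may be replaced by parallel links of arbitrary nonnegative capacities. We show that the bound is always achievable if and only if the topology has no diamond, that is, no two internally disjoint paths of length at least two with the same ends. On the four-node diamond, for large $k$, the secrecy capacity can be less than $0.829$ times the bound. On series-parallel networks it is at least half the bound, for every $k$ and every set of vulnerable links, whereas codes that only inject keys at the source, or that decode all keys at the sink, can lose a factor of $k+1$. Finally, we characterize the multigraphs on which the bound is achievable for all capacities and arbitrary collections of wiretap sets. Every failure there reduces to one of two examples, with five and six links. All converses hold for nonlinear codes.
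\end{abstract}

\begin{IEEEkeywords}
Secrecy capacity, network coding, cut-set bound, series-parallel networks, forbidden subnetworks.
\end{IEEEkeywords}

\section{Introduction}

In secure network coding, random keys are mixed with a message so that a wiretapper who reads one set of links from a known collection learns nothing. If the nodes were told which set is read, they could route around it. The rate that such routing guarantees is the cut-set bound. A basic question is how much of this rate survives when the nodes are not told.

Cai and Yeung \cite{cai} introduced the problem and showed that nothing is lost when the links have equal capacities and any $k$ of them may be read. Cui, Ho and Kliewer \cite{chk} turned to unequal capacities and restricted wiretap sets. They found a network with cut-set bound $2$ and secrecy capacity at most $5/3$, and proved that computing the capacity is NP-hard. They also proposed two strategies, in which intermediate nodes respectively cancel and inject keys. Variants of the problem are as hard as multiple-unicast network coding \cite{chan,uniform}, and upper bounds that account for reverse links were given in \cite{reverse}. On the positive side, rate one is achievable on unit links if no wiretap set separates the source from the sink \cite{jain,ando}. Other special cases include a single key-generating node \cite{chaudhuri} and the key rate of a two-hop network \cite{chengtan}. We know of no earlier classification of the topologies on which the bound is achievable, and of no guarantee independent of $k$ on series-parallel networks.

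In this paper we find how small the counterexample of \cite{chk} can be made, and how much can be lost on networks that are only slightly more complex. The networks are acyclic, have one source and one sink, and allow keys at every node.
\begin{enumerate}
\item Suppose that any $k\ge2$ links can be wiretapped, and that parallel links and arbitrary capacities are allowed. Then the diamond is the only obstruction to achieving the bound (Theorems~\ref{th:free} and~\ref{th:diamond}). On its four nodes the ratio of capacity to bound can be pushed down to $2\sqrt2-2+o(1)$ as $k$ grows, slightly below the ratio $5/6$ proved in \cite{chk}.
\item On series-parallel networks, against $k$ taps on any given set of vulnerable links, the ratio is at least $1/2$ (Theorem~\ref{th:sp}). Each strategy of \cite{chk} can be limited to about $1/(k+1)$ there.
\item For arbitrary collections of wiretap sets, the bound is achievable on a multigraph for all capacities exactly when no two links of a series block are used by paths in all four possible combinations (Theorem~\ref{th:general}). The smallest counterexample has five links, bound $2$ and capacity exactly $5/3$.
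\end{enumerate}

Several of our tools come from elsewhere. Our codes are a subspace version of the scalar flow scheme of Benaloh and Rudich (see \cite{beimel}, and \cite{ando} for its use in network coding). Truncating capacities at a level $\theta$ is standard for robust flows and interdiction \cite{aneja,bno}. We also use the Shapley--Folkman rounding argument \cite{starr} and cross-free set families \cite{edmonds}. Classifications of a similar form are known for selfish routing \cite{milchtaich} and multicommodity flow \cite{cfw}.

\section{Network Model and Problem Formulation}\label{sec:model}

A network $G$ is a directed acyclic multigraph with link set $\cE$, a source $s$ and a sink $d$, in which every link lies on an $s$--$d$ path. The other nodes are \emph{relays}. Link $e$ has a capacity $c_e\ge0$, and capacity zero is allowed.

In a code of blocklength $\ell$ and rate $R$, the source holds a uniform message $M$ of $\ell R$ bits. Every node has independent private randomness, and the nodes transmit in topological order. The signal $X_e$ on link $e$ takes at most $2^{\ell c_e}$ values. It is a function of the inputs and the randomness of the tail of $e$.

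The wiretapper reads $X_A=(X_e)_{e\in A}$ for one set $A$ in a known nonempty collection $\cW$. The \emph{secrecy capacity} $C_s$ is the supremum of the rates at which the decoding error probability and $\max_{A\in\cW}I(M;X_A)/\ell$ can both tend to zero. The codes we construct have zero error and zero leakage, so the results also hold under perfect secrecy. We write $\Ck$ for the capacity when the code may depend on $A$.

A \emph{threshold wiretapper} reads at most $k$ links from a known set of \emph{vulnerable} links. The two scenarios of \cite{chk} are special cases:
\begin{enumerate}
\item In Scenario 1 all capacities are equal and the vulnerable set is arbitrary.
\item In Scenario 2 the capacities are arbitrary and all links are vulnerable.
\end{enumerate}

A network is \emph{series-parallel} if it can be built from single links by series and parallel compositions. A \emph{diamond} is a pair of directed paths with the same ends and no other common node, each having at least one intermediate node.

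We use two reductions. For achievability, we may assume that all capacities are integer multiples of $|\cE|!$. Indeed, multiplying them by a large $N$ and rounding down costs each cut an amount that is bounded independently of $N$. For converses, we may delete links of capacity zero and merge groups of nodes, provided that the result is an acyclic network and that the wiretap sets under consideration survive. A merged node can simulate its group, so an upper bound for the merged network also holds for $G$.

\section{Cut-Set Bound and Achievable Strategies}

\subsection{Cut-Set Bound}

The cut-set bound of \cite{chk} can be written as
\[
C=\min_{A\in\cW}\ \mathrm{maxflow}(G-A).
\]
Routing gives $\Ck\ge C$. We call the bound \emph{achievable} if $C_s\ge C$.

Despite its name, $C$ is not an upper bound on every network, because reverse links can carry keys \cite{reverse}. For example, take unit links $sa,sb,ab,ad,bd$ and the single wiretap set $\{sa,bd\}$. Then $C=0$. Yet $a$ can send a key to $b$ and $d$, and $b$ can encrypt the message with it. This cannot happen on series-parallel networks.

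For such networks we reserve the word \emph{cut} for the following link sets. A single link is its own cut. A cut of a series composition is a cut of either part. A cut of a parallel composition is the union of a cut of each part. By induction, for any capacities, the max-flow is the least capacity of a cut.

\begin{lemma}\label{lm:upper}
On a series-parallel network, $C_s\le \Ck=C$ for every $\cW$.
\end{lemma}
\begin{IEEEproof}
No link crosses a cut $K$ in the reverse direction, so the output of the sink depends on $M$ only through $X_K$. By Fano's inequality, $\ell R\le I(M;X_{K\cap A})+H(X_{K\setminus A})+o(\ell)$. If the code is secure against $A$, then in the limit $R\le\sum_{e\in K\setminus A}c_e$. Now minimize over $K$ and $A$.
\end{IEEEproof}

\subsection{Injecting and Canceling Keys with Subspace Flows}

We begin with an example in Scenario 2 that needs both injection and cancelation. Take the path $s\to a\to b\to d$. Replace its middle edge by $k+1$ unit links, and each outer edge by $N+k$ links of capacity $1/N$. Then $C=1$. In a secure code of rate $R$, each middle signal has entropy at least $\ell R-o(\ell)$ given the other $k$. Their joint entropy is therefore at least $(k+1)\ell R-o(\ell)$.

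If only the source generates keys, as in Strategy 1 of \cite{chk}, the middle signals are functions of the signals on the first edge. If the sink decodes all keys, as in Strategy 2, they can be decoded from the signals on the last edge. In both cases $R\le(1+k/N)/(k+1)$. Theorem~\ref{th:free} will give $C_s=1$.

All our codes have the following form. Let $\FF=GF(2^\ell)$ and let $V$ be a vector space over $\FF$. Assign to each link a subspace $U_e\subseteq V$ with $\dim U_e\le c_e$. The assignment is \emph{admissible} if at every relay
\begin{equation}\label{eq:adm}
\sum_{e\text{ incoming}}U_e\ \subseteq\sum_{e\text{ outgoing}}U_e .
\end{equation}
A \emph{flow} is a family of vectors $x_e\in U_e$ whose incoming and outgoing sums agree at each relay. Its \emph{value} is the sum of the vectors leaving the source. Let $\Phi_A(G)\subseteq V$ be the space of values of the flows that vanish on $A$. For compositions of $G_1$ and $G_2$,
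\begin{equation}\label{eq:comp}
\Phi_A(G)=
\begin{cases}
\Phi_A(G_1)\cap\Phi_A(G_2)&\text{in series},\\
\Phi_A(G_1)+\Phi_A(G_2)&\text{in parallel}.
\end{cases}
\end{equation}

\begin{lemma}\label{lm:flow}
If an admissible assignment has $\Phi_A(G)=V$ for all $A\in\cW$, then rate $\dim V$ is achievable with zero error and perfect secrecy.
\end{lemma}
\begin{IEEEproof}
The source writes $M\in V$ as a sum of vectors $x_e\in U_e$ over its outgoing links, uniformly among all ways of doing so. Each relay does the same with the sum of its inputs, which is possible by \eqref{eq:adm}. The sink adds its inputs and obtains $M$.

The choices of a node form a coset of a fixed subspace, so their number does not depend on its input. Hence, given $M=m$, the signals are uniform over the flows of value $m$. Adding a fixed flow of value $m'-m$ that vanishes on $A$ maps these bijectively to the flows of value $m'$ and leaves $X_A$ unchanged. Thus $X_A$ is independent of $M$.
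\end{IEEEproof}

We say that two subspaces of $V$ are in \emph{general position} if their sum is as large as their dimensions and $\dim V$ allow. A uniformly random subspace of a given dimension is in general position with a fixed subspace, with probability tending to one as $|\FF|\to\infty$.

\subsection{Networks Without a Diamond}

The difficulty in a series composition is that the wiretapper can divide its taps between the parts, and the two losses in \eqref{eq:comp} can add up. This does no harm if the loss we allow is a convex function of the number of taps. Without a diamond, this convexity can be kept throughout the network.

\begin{theorem}\label{th:free}
If $G$ contains no diamond, then $C_s=\Ck=C$ for all capacities and every threshold wiretapper.
\end{theorem}
\begin{IEEEproof}
Either $G$ has a link from $s$ to $d$, or some relay lies on all $s$--$d$ paths. Otherwise Menger's theorem would give a diamond. So $G$ can be built, starting from networks with no links, by series compositions and by adding links from source to sink. In particular it is series-parallel, and Lemma~\ref{lm:upper} applies.

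Let $\varphi_G(j)$ be the least max-flow after deleting at most $j$ vulnerable links. We prove the following statement by induction, for all sufficiently large $\FF$.

\emph{Let $\psi:\{0,\dots,k\}\to\mathbb Z$ be nonincreasing and concave, with $\psi\le\varphi_G$. Then there is an admissible assignment in a space $V$ of dimension $\max(\psi(0),0)$ such that $\dim\Phi_A(G)\ge\psi(|A|)$ for every set $A$ of at most $k$ vulnerable links.}

The theorem follows from Lemma~\ref{lm:flow} with $\psi\equiv C$. If $\psi(0)\le0$, the zero subspaces work. This covers networks with no links, so assume $\psi(0)>0$.

Suppose that $G$ is the series composition of $G_1$ and $G_2$. Then $\psi\le\varphi_{G_i}$ for both parts, and we apply the statement to both with the same $\psi$ and $V$. Condition \eqref{eq:adm} holds at the common node because $\Phi_\emptyset(G_2)=V$. If $A$ has $j_i$ links in $G_i$, then \eqref{eq:comp} and concavity give
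\[
\dim\Phi_A(G)\ge\psi(j_1)+\psi(j_2)-\psi(0)\ge\psi(j_1+j_2).
\]

Suppose instead that $G$ is $G'$ with an added link $e$ of capacity $c$ from source to sink. If $e$ is not vulnerable, put $\psi'=\psi-c$. If it is, put
\[
\psi'(j)=\max\{\psi(j)-c,\ \psi(j+1)\},
\]
where $\psi(k+1)=-\infty$. In both cases $\psi'\le\varphi_{G'}$ and $\psi'(0)\le\psi(0)$. In the second case, the successive decrements of $\psi'$ are obtained by inserting $c$ into the nondecreasing list of decrements of $\psi$, in sorted position, and deleting the first entry. Hence $\psi'$ is nonincreasing and concave.

Apply the statement to $G'$ and $\psi'$ inside a subspace of $V$. Choose $U_e$ of dimension $\min(c,\dim V)$ in general position with each of the finitely many spaces $\Phi_A(G')$. If $e\notin A$, then
\[
\dim\Phi_A(G)\ge\min\{\psi(0),\ \psi'(|A|)+c\}\ge\psi(|A|).
\]
If $e\in A$, then $\dim\Phi_A(G)\ge\psi'(|A|-1)\ge\psi(|A|)$.
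\end{IEEEproof}

\subsection{Series-Parallel Networks}

In a general parallel composition a concave target cannot always be split into two concave targets. Giving up a constant factor at each composition would compound with the depth. We therefore build a single code for the whole network, and show that any wiretap set that defeats it yields a small cut.

\begin{theorem}\label{th:sp}
If $G$ is series-parallel, then $C/2\le C_s\le C$ for all capacities and every threshold wiretapper.
\end{theorem}
\begin{IEEEproof}
The upper bound is Lemma~\ref{lm:upper}. For the lower bound let $r=\lfloor C/2\rfloor$, which we may take to be positive, and let $V=\FF^r$. Fix a binary decomposition tree of $G$. A \emph{subnetwork} is a node of this tree, and $m(H)$ is the max-flow of subnetwork $H$.

\emph{Step 1: Marked cuts.} A \emph{marked cut} is a cut in which some of the vulnerable links are marked. Write $t$ for the number of its marked links and $f$ for the total capacity of its unmarked links. Then $C$ is the least $f$ over the marked cuts of $G$ with $t\le k$. For $\theta\ge0$ and $j\ge0$, define
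\[
L_H(\theta)=\min_{\text{marked cuts of }H}(f+\theta t),\qquad
g_H(j)=\max_{\theta\ge0}\,\bigl(L_H(\theta)-\theta j\bigr).
\]
The function $L_H(\theta)$ equals $\min(c_e,\theta)$ on a vulnerable link and $c_e$ on any other link. It adds under parallel composition and takes the minimum under series composition. It is nondecreasing, concave and piecewise linear, and it equals $m(H)$ for large $\theta$. Its breakpoints are integers, since the capacities are multiples of $|\cE|!$. So the maximum in $g_H(j)$ is attained at an integer.

By linear programming duality, $g_H(j)$ is the least value of $\EE f$ over random marked cuts of $H$ with $\EE t\le j$. If $\theta$ attains the maximum in $g_H(j)$, complementary slackness shows that an optimal random cut satisfies
\begin{equation}\label{eq:slack}
f\le f+\theta t=L_H(\theta)\quad\text{with probability one}.
\end{equation}

\emph{Step 2: The code.} Split each link $e$ into $c_e$ unit wires. For each subnetwork $H$ we construct a list of $m(H)$ wire-disjoint paths across $H$ with the following property:

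$(*)$ For every integer $\theta\ge0$, the first $L_H(\theta)$ paths use at most $\theta$ wires of any vulnerable link.

For a link, list its wires. For a series composition, join the $i$th paths of the two lists, for $i$ up to the length of the shorter list. For a parallel composition of $H_1$ and $H_2$, merge the lists so that, for each integer $\theta$, the first $L_{H_1}(\theta)+L_{H_2}(\theta)$ entries are the first $L_{H_1}(\theta)$ entries of one list and the first $L_{H_2}(\theta)$ of the other. This is possible because both functions are nondecreasing. Each operation preserves $(*)$.

Each wire lies in a unique maximal listed path, which we call a \emph{strand}. Call a subnetwork \emph{large} if it and all its ancestors have max-flow at least $r$. In particular, $G$ is large. Call a subnetwork \emph{small} if it is not large but its parent is, so that its max-flow is less than $r$.

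Keep a strand if it appears in the list of a large or small subnetwork, and discard the others. Every listed path of a large or small subnetwork is then part of a kept strand. A kept strand that uses a link of a small subnetwork traverses that subnetwork completely.

Give the kept strands independent uniform vectors in $V$. Let $U_e$ be the span of the vectors of the kept strands through $e$. As $|\FF|\to\infty$, the following hold with probability tending to one:
\begin{itemize}
\item[(a)] Any set of at most $r$ strand vectors is linearly independent.
\item[(b)] For every parallel composition of $H_1$ and $H_2$ in the tree, and every $A$, the spaces $\Phi_A(H_1)$ and $\Phi_A(H_2)$ are in general position.
\end{itemize}
To see (b), note that no strand uses links of both $H_1$ and $H_2$, so the two spaces are independent. The distribution of $\Phi_A(H_1)$ is invariant under $GL(V)$, so it is uniform given its dimension. Fix vectors that satisfy (a) and (b).

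The assignment is admissible. Each relay is the junction of one series composition $H$. If $H$ is large, so is its second part. Then at least $r$ kept strands leave the relay, and they span $V$ by (a). Otherwise the relay is interior to a small subnetwork, and every kept strand that enters it also leaves it.

\emph{Step 3: The effect of a wiretap set.} Fix a set $A$ of at most $k$ vulnerable links. Let $j(H)$ be the number of its links in $H$, and let $D(H)=\dim\Phi_A(H)$. By $(*)$, at least $L_H(\theta)-\theta j(H)$ listed paths of $H$ avoid $A$, for each integer $\theta\ge0$. If $H$ is large or small, their vectors lie in $\Phi_A(H)$. So by (a),
\begin{equation}\label{eq:survive}
D(H)\ge\min\{r,\ g_H(j(H))\}.
\end{equation}
Call $H$ \emph{tame} if it has a random marked cut with
\begin{equation}\label{eq:tame}
\EE t\le j(H),\qquad \EE f\le D(H),\qquad \EE f+\max f\le r+D(H),
\end{equation}
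where the maximum is over the support.

\begin{claim}\label{cl:pieces}
Let $H$ be large or small, with $D(H)<r$. Then $H$ contains link-disjoint tame subnetworks $K_1,\dots,K_p$ such that $\sum_iD(K_i)\le D(H)$, and the union of any cuts of $K_1,\dots,K_p$ is a cut of $H$.
\end{claim}

We prove the claim by induction on the tree.

If $H$ is small, take an optimal random cut for $g_H(j(H))$. It has $\EE f\le D(H)$ by \eqref{eq:survive}, and $\max f\le m(H)<r$ by \eqref{eq:slack}. So $H$ itself is tame.

If $H$ is a large link $e$, then $U_e=V$, so $D(H)<r$ means that $e\in A$. Marking $e$ shows that $H$ is tame.

If $H$ is a large parallel composition of $H_1$ and $H_2$, then $D(H)=D(H_1)+D(H_2)$ by (b). Take the union of the families for the two parts.

Finally, let $H$ be a large series composition of $H_1$ and $H_2$. Both parts are large. If $\Phi_A$ equals $V$ for one part, then $D(H)$ equals the dimension for the other part, and we use the family for that part.

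Otherwise the induction applies to both parts, and we show that $H$ itself is tame. Combining the random cuts of the family for $H_i$ gives a random marked cut of $H_i$, and hence of $H$, with $\EE t\le j(H_i)$ and $\EE f\le D(H_i)$. Therefore
\[
L_H(\theta)-\theta j(H_i)\le D(H_i)\qquad\text{for } i=1,2\text{ and all }\theta\ge0.
\]
Add these two inequalities at a $\theta$ that attains $g_H(j(H))$. Since $\Phi_A(H)$ is the intersection of two subspaces of $V$, we get
\[
g_H(j(H))+L_H(\theta)\le D(H_1)+D(H_2)\le r+D(H).
\]
With \eqref{eq:slack} and \eqref{eq:survive}, this shows that an optimal random cut for $g_H(j(H))$ satisfies \eqref{eq:tame}. The claim is proved.

\emph{Step 4: Rounding.} Suppose that $D(G)<r$, and apply Claim~\ref{cl:pieces} to $G$. Let $\gamma_i$ and $\bar f_i$ be the mean and the maximum of $f$ for the random cut of $K_i$.

Keeping the $p$ supports fixed, choose the $p$ distributions to minimize the total mean of $f$, subject to the total mean of $t$ being at most $k$. The optimum is at most $\sum_i\gamma_i$. This linear program has $p+1$ constraints besides nonnegativity. So in a basic optimal solution all the cuts are deterministic, except possibly that of one subnetwork $K_h$, which takes two values. Replace that one by a value with the smaller $t$. We obtain a marked cut of $G$ with $t\le k$ and
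\[
f\le\sum_{i\ne h}\gamma_i+(\gamma_h+\bar f_h)\le r+\sum_iD(K_i)<2r\le C.
\]
(If there is no exception, take any $h$.) This contradicts the description of $C$ in Step 1. Hence $\Phi_A(G)=V$ for every wiretap set, and Lemma~\ref{lm:flow} gives rate $r$. The rounding in $r$ vanishes under the scaling of Section~\ref{sec:model}.
\end{IEEEproof}

On a series-parallel network, $\varphi_G(0),\dots,\varphi_G(k)$ can be computed along the decomposition tree in $O(|\cE|k^2)$ arithmetic operations. So against a threshold wiretapper, the secrecy capacity can be approximated there within a factor of two in polynomial time.

\section{Unachievability of the Cut-Set Bound}

The examples in this section rest on a conflict at a single relay. Consider first a linear code, and a relay with $n$ unit inputs. If the rest of the network is wiretapped, the relay must pass on all $n$ dimensions, so its inputs can have no redundancy. If instead its main output is wiretapped, only a fixed subspace can leave it safely. Protecting that subspace against further taps on the inputs does require redundancy. The next lemma makes this precise for all codes.

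\begin{lemma}\label{lm:relay}
Let a network consist of two branches in parallel. The first has a relay $a$, with $n$ unit links from $s$ to $a$. From $a$ to $d$ it has a link $z$ and further links of total capacity $u$. The second branch enters $d$ through links of total capacity $\beta$. Suppose that $\cW$ contains
\begin{itemize}
\item the set of links through which the second branch leaves $s$, and
\item every set consisting of $z$ and $t$ of the $n$ unit links, for a fixed $t$.
\end{itemize}
Then, with $\tau=t/n$,
\[
C_s\le\frac{\beta+(1-\tau)(n+u)}{2-\tau}.
\]
\end{lemma}
\begin{IEEEproof}
Let $X=(X_1,\dots,X_n)$ be the inputs of $a$. Let $Z$ be the signal on $z$, and let $Y$ be the other outputs of $a$. Let $Q$ and $O$ be the signals with which the second branch leaves $s$ and enters $d$. Given $Q$, the signal $O$ is independent of $(M,X,Y,Z)$. Given $X$, the pair $(Y,Z)$ is independent of $(M,Q)$. We omit $o(\ell)$ terms.

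By Fano's inequality and secrecy against the first wiretap set,
\begin{equation}\label{eq:r1}
\ell R\le I(M;Y,Z,O\mid Q)=I(M;Y,Z\mid Q)\le I(X;Y,Z).
\end{equation}
For each set $T$ of $t$ indices, secrecy against $(Z,X_T)$ gives
\[
\ell R\le I(M;Y,O\mid Z,X_T)\le\ell\beta+I(X;Y\mid Z,X_T)\le\ell\beta+H(X\mid Z,X_T).
\]
Han's inequality \cite{han} states that the average of $H(X_T\mid Z)$ over these sets $T$ is at least $\tau H(X\mid Z)$. Averaging therefore yields
\begin{equation}\label{eq:r2}
\ell R\le\ell\beta+(1-\tau)H(X\mid Z).
\end{equation}
Finally, by \eqref{eq:r1},
\[
H(X\mid Z)=H(X)-I(X;Y,Z)+I(X;Y\mid Z)\le\ell(n-R+u).
\]
Substituting this into \eqref{eq:r2} proves the lemma.
\end{IEEEproof}

\subsection{Unequal Link Capacities (Scenario 2)}

Let $n>k\ge2$, and let $N$ be a large integer. As in \cite{chk}, we protect an edge by dividing it into many small links. Consider the following network on four nodes, in which any $k$ links can be wiretapped.
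\begin{center}
\begin{tabular}{c|l}
Edge & Links\\ \hline
$s\to a$ & $n$ links of capacity $1$\\
$a\to d$ & one link $z$ of capacity $n$, and $(n-k)N+k$ links of capacity $1/N$\\
$s\to b$ & $k$ links of capacity $n$\\
$b\to d$ & $kN+k$ links of capacity $1/N$
\end{tabular}
\end{center}
If all $k$ links from $s$ to $b$ are deleted, the max-flow is $n$. After any other $k$ deletions, the branch through $b$ still carries $k$ and the branch through $a$ still carries $n-k$. Hence $C=n$.

Apply Lemma~\ref{lm:relay} with $t=k-1$, $u=n-k+k/N$ and $\beta=k+k/N$. This gives
\begin{equation}\label{eq:dia}
C_s\le n-\frac{\tau(n-k)}{2-\tau}+\frac kN,\qquad \tau=\frac{k-1}{n}.
\end{equation}
For large $N$ the right side is less than $n$. For example, $k=2$ and $n=3$ give $C=3$ and $C_s\le14/5+2/N$. If $n,N\to\infty$ with $k/n\to\kappa$, the bound on $C_s/C$ tends to $1-\kappa(1-\kappa)/(2-\kappa)$. At $\kappa=2-\sqrt2$ this equals $2\sqrt2-2<0.829$.

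\begin{theorem}\label{th:diamond}
Fix $k\ge2$ and a topology $\Gamma$ without parallel edges. Consider all networks obtained by replacing each edge of $\Gamma$ by one or more parallel links of nonnegative capacity, where any $k$ links can be wiretapped. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Gamma$ contains no diamond.
\item[(ii)] The cut-set bound is achievable in all these networks.
\item[(iii)] $C_s=\Ck$ in all these networks.
\end{enumerate}
If $\Gamma$ contains a diamond, then for every $\eta>0$ and all sufficiently large $k$, one of these networks has $C_s\le(2\sqrt2-2+\eta)\,C$ with $C>0$.
\end{theorem}
\begin{IEEEproof}
Parallel links create no diamonds, so (i) implies (ii) and (iii) by Theorem~\ref{th:free}.

Suppose that $\Gamma$ has a diamond from $v$ to $w$. Choose paths from $s$ to $v$ and from $w$ to $d$. By acyclicity they are disjoint from each other and meet the diamond only at $v$ and $w$. Replace the first and last edges of the two sides of the diamond by the four rows of the table. Replace every other edge of the diamond and of the two chosen paths by $k+1$ links of capacity $n$. Give all remaining edges capacity zero.

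Each edge with $k+1$ links of capacity $n$ retains capacity at least $n$ after $k$ deletions, so again $C=n$. Merge the path from $s$ to $v$ into one node, and do the same for the path from $w$ to $d$ and for the interior of each side. The result is the four-node network, so \eqref{eq:dia} holds. For large $N$ we get $C_s<C\le\Ck$, and both (ii) and (iii) fail. The last assertion follows from the limit computed above.
\end{IEEEproof}

\subsection{Arbitrary Collections of Wiretap Sets}

With an arbitrary collection $\cW$, even a network without a diamond can fail. We give two examples with unit links.

The network $\mathcal N_1$ has links $x_1,x_2$ from $s$ to $a$, links $y,z$ from $a$ to $d$, and a link $w$ from $s$ to $d$. Its wiretap sets are $\{w\}$, $\{x_1,z\}$ and $\{x_2,z\}$, so $C=2$. Lemma~\ref{lm:relay} with $n=2$ and $t=u=\beta=1$ gives $C_s\le5/3$.

This is exact. Scale the capacities by three, let $V$ have basis $v_0,\dots,v_4$, and take
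\[
U_{x_1}=\langle v_0,v_1,v_2\rangle,\quad U_{x_2}=\langle v_0,v_3,v_4\rangle,\quad U_y=\langle v_0,v_1,v_3\rangle,\quad U_z=\langle v_2,v_4\rangle .
\]
Let $U_w$ be a three-dimensional complement of both $\langle v_0,v_1\rangle$ and $\langle v_0,v_3\rangle$. Then Lemma~\ref{lm:flow} applies.

The network $\mathcal N_2$ has the six links $sa,sb,sd,ab,ad,bd$. Its wiretap sets are $\{sd\}$ and $\{sb,ad\}$, so again $C=2$. Up to $o(\ell)$ terms, the two secrecy conditions give
\begin{align*}
\ell R&\le I(M;X_{ad},X_{bd}\mid X_{sd})\le I(X_{sa};X_{ad})+\ell,\\
\ell R&\le I(M;X_{sa},X_{sd}\mid X_{sb},X_{ad})\le H(X_{sa}\mid X_{ad})+\ell .
\end{align*}
The second line uses the fact that the sink depends on $M$ only through the outputs of the source. Adding the two lines gives $C_s\le3/2$.

This is also exact. Scale the capacities by two, and assign the three vectors of a basis of $\FF^3$ to the three paths other than $sd$. Give each of their links the span of the vectors of the paths through it. For $U_{sd}$ take a plane that does not contain the vector of the path through $ab$.

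These two examples account for every failure. The relays that lie on all $s$--$d$ paths divide $G$ into \emph{blocks} in series. Say that two links \emph{cross} if there are four $s$--$d$ paths that use, respectively, both links, only the first, only the second, and neither.

\begin{theorem}\label{th:general}
For a fixed multigraph $G$, the cut-set bound is achievable for all nonnegative capacities and all collections $\cW$ if and only if no two links of the same block cross. If two such links cross, there are capacities in $\{0,1,2\}$ and at most three wiretap sets for which $C=2$ and $C_s\le5/3$.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The proof finds $\mathcal N_1$ or $\mathcal N_2$ inside every multigraph that fails. In particular, the bound is achievable on every network with at most four links, so $\mathcal N_1$ is a smallest counterexample.

\section{Conclusion}

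We classified the acyclic single-source single-sink topologies on which the cut-set bound is always achievable, both for Scenario 2 with $k\ge2$ and for arbitrary collections of wiretap sets. On series-parallel networks with a threshold wiretapper, the infimum of $C_s/C$ lies between $1/2$ and $2\sqrt2-2$. We have not determined its exact value. Theorems~\ref{th:free} and~\ref{th:sp} also apply to Scenario 1 and to $k=1$, but we do not have a matching classification in those two cases.

\section*{Appendix: Proof of Theorem~\ref{th:general}}

A node of a block is \emph{inner} if it is not one of the two terminals of the block. Every inner node is avoided by some $s$--$d$ path. We distinguish two cases.

\emph{Case 1: In some block, an inner node $m$ with at least two incoming links reaches an inner node $m'$ with at least two outgoing links, where possibly $m=m'$.}

Among all such pairs, choose one joined by a shortest path $\Pi$. Then links enter $\Pi$ only at $m$ and leave it only at $m'$. Choose two links $x_1,x_2$ entering $m$ and two links $y,z$ leaving $m'$. The links $x_1$ and $y$ cross, so we must construct a counterexample.

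Let $S$ be the set of nodes not reachable from $m$. Let $T$ be the set of nodes reachable from $m$ and not on $\Pi$. An $s$--$d$ path that avoids $m$ avoids $\Pi$, so it contains a link $w$ from $S$ to $T$. Give capacity $1$ to $x_1,x_2,y,z,w$. Give capacity $2$ to the links inside $S$, $\Pi$ or $T$, and capacity $0$ to the rest. Use the wiretap sets of $\mathcal N_1$.

Every node of $S$ is reachable from $s$ within $S$, and every node of $T$ reaches $d$ within $T$. Hence $C=2$. Merging each of $S$, $\Pi$ and $T$ gives $\mathcal N_1$, so $C_s\le5/3$.

\emph{Case 2: No block has such a pair of nodes.}

Consider one block, with terminals $s'$ and $d'$. Let $S$ be the set of its nodes other than $d'$ that are reached from $s'$ by exactly one path. Let $T$ be the set of its other nodes. The links inside $S$ form an out-tree rooted at $s'$. An inner node in $T$ is reachable from an inner node with two incoming links, so it has exactly one outgoing link, and that link leads into $T$. Hence the links inside $T$ form an in-tree rooted at $d'$. All remaining links go from $S$ to $T$, and we call them \emph{middle links}. Each path across the block uses exactly one middle link and is determined by it.

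Let $\cP$ be the set of these paths, and let $P_e\subseteq\cP$ be the set of those through $e$. Say that $e$ and $f$ \emph{overlap} if $P_e$ and $P_f$ intersect and neither contains the other. This can happen only if one of the two links lies inside $S$ and the other inside $T$. The links cross exactly when they overlap and $P_e\cup P_f\ne\cP$.

\emph{Case 2a: In some block, a link $e$ inside $S$ crosses a link $f$ inside $T$.}

Let $S_e$ be the set of nodes of the out-tree that are reached through $e$. Let $T_f$ be the set of nodes of the in-tree that reach $d'$ through $f$. Form four groups. The first is $S\setminus S_e$ together with all earlier blocks. The second is $S_e$ and the third is $T_f$. The fourth is $T\setminus T_f$ together with all later blocks. Name them $s,a,b,d$ in this order.

The four paths that witness the crossing supply middle links of types $ab$, $ad$, $sb$ and $sd$. The links $e$ and $f$ have types $sa$ and $bd$. Give these six links capacity $1$, the links inside the groups capacity $2$, and all others capacity $0$. With the wiretap sets of $\mathcal N_2$, the four paths show that $C=2$. Merging the groups gives $\mathcal N_2$, so $C_s\le3/2$.

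\emph{Case 2b: No two links of the same block cross.}

Take integer capacities and any collection $\cW$. Let $r=C$, which we may assume is positive, and let $V=\FF^r$. We construct the subspaces for each block separately.

Call a link a \emph{rail} if it overlaps another link, which we call a \emph{partner}. Partners $e$ and $f$ satisfy $P_e\cup P_f=\cP$. In a block with a rail, no link lies on all paths, since one of its ends would be an inner node on all paths.

\begin{claim}\label{cl:cell}
If $e$ is a rail and $h$ is not, then $P_h\subseteq P_e$ or $P_h\cap P_e=\emptyset$.
\end{claim}
\begin{IEEEproof}
Otherwise $P_h\supseteq P_e$. Let $f$ be a partner of $e$. Then $P_h$ meets $P_f$ and is not contained in it. So $P_h\supseteq P_f$, and $P_h=\cP$, which is impossible.
\end{IEEEproof}

\begin{claim}\label{cl:chain}
The paths can be ordered so that $P_f$ is an initial segment for every rail $f$ inside $T$, and $P_e$ is a final segment for every rail $e$ inside $S$.
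\end{claim}
\begin{IEEEproof}
It suffices to show that the sets $P_f$ and the complements of the sets $P_e$ form a chain.

Let $f,f'$ be rails inside $T$, with partners $e,e'$. If $P_f$ and $P_{f'}$ were disjoint, then $P_e\supseteq P_{f'}$ and $P_{e'}\supseteq P_f$. The sets $P_e$ and $P_{e'}$ would then intersect, and so be nested. But $P_e\subseteq P_{e'}$ gives $P_{f'}\subseteq P_{e'}$, and $P_{e'}\subseteq P_e$ gives $P_f\subseteq P_e$. Both contradict the choice of partners. So $P_f$ and $P_{f'}$ are nested. By symmetry, the same holds for two rails inside $S$.

Now let $e$ be a rail inside $S$ and $f$ a rail inside $T$. Suppose that $P_e\subseteq P_f$, and let $f'$ be a partner of $e$. The set $P_{f'}$ is nested with $P_f$ and does not contain $P_e$. So $P_f\supseteq P_{f'}\cup P_e=\cP$, which is impossible. Symmetrically, $P_f\not\subseteq P_e$. Hence either the two sets are disjoint, or $e$ and $f$ overlap and the two sets cover $\cP$. In both cases $P_f$ is nested with the complement of $P_e$.
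\end{IEEEproof}

We now define the code. For a path $p$, let $J_p$ be the set of coordinates $i\in\{1,\dots,r\}$ such that $i\le c_f$ for each rail $f$ of $p$ inside $T$, and $i>r-c_e$ for each rail $e$ of $p$ inside $S$. By Claim~\ref{cl:cell}, if $h$ is not a rail, then $J_p$ is the same for all $p\in P_h$.

The sets $P_h$ of the non-rail links are pairwise nested or disjoint. List these links in order of decreasing $|P_h|$, breaking ties arbitrarily. The \emph{parent} of $h$ is the last earlier link $h'$ in the list with $P_{h'}\supseteq P_h$, if there is one. Define an $r\times c_h$ matrix $B_h=B_{h'}\Lambda_h$, where the entries of $\Lambda_h$ are new indeterminates. If $h$ has no parent, replace $B_{h'}$ by the diagonal $0$--$1$ matrix that selects the coordinates $J_p$, for $p\in P_h$.

Every path $p$ has a non-rail link, namely its middle link. Let $B_p$ be the matrix of the last listed link that lies on $p$. Once values have been given to the indeterminates, let $W_p$ be the column space of $B_p$, and put
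\[
U_e=\sum_{p\in P_e}W_p .
\]
For a non-rail link $h$, the space $U_h$ lies in the column space of $B_h$. For a rail $e$, the space $U_e$ is supported on at most $c_e$ coordinates. So the capacities are respected. At an inner node, both sides of \eqref{eq:adm} equal the sum of the $W_p$ over the paths through that node.

Fix $A\in\cW$. The block has an integer flow of value $r$ that avoids $A$. Let $y_p$ be its amount on path $p$. In the order of Claim~\ref{cl:chain}, divide $\{1,\dots,r\}$ into consecutive intervals $I_p$ of lengths $y_p$. The capacity constraints on the rails give $I_p\subseteq J_p$.

The capacity constraints on the other links allow us to choose $0$--$1$ matrices $\Lambda_h$, parents first, so that the nonzero columns of $B_h$ are the unit vectors indexed by $\bigcup_{p\in P_h}I_p$. With this choice, the matrices $B_p$ of the paths that avoid $A$ have joint rank $r$. So one of their $r\times r$ minors is a nonzero polynomial in the indeterminates.

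Over a large enough field, we can choose values that make these minors nonzero for all $A\in\cW$ at once. Then, for every $A$, the spaces $W_p$ of the paths that avoid $A$ span $V$. Thus $\Phi_A$ equals $V$ for each block. This also gives \eqref{eq:adm} at the relays between blocks, and $\Phi_A(G)=V$ follows from \eqref{eq:comp}. Lemma~\ref{lm:flow} now gives $C_s\ge C$, which completes the proof.

\end{document}
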